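# How Badly Can the Most Expected Winner Lose? Discrepancy Bounds over Uncertain Voter Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The Most Expected Winner (MEW) of an election with uncertain votes is a candidate with the highest expected score. Ping and Stoyanovich, who proposed this interpretation, observed that an MEW may lose in every possible world. In this paper, we ask how large that loss can be.

Let there be $m$ candidates, and let $\kappa=\min(k,m-k)$. Under plurality and veto, every MEW wins or ties in some possible world. Over arbitrary ranking models, the worst-case margin is $\Theta(\kappa^{1/2})$ under $k$-approval and $\Theta(m^{3/2})$ under Borda, as $\kappa$ and $m$ grow. These margins are already reached by Mallows models of any fixed dispersion $0<\phi<1$ combined with partial orders of width two. When partial orders are completed uniformly, the margins drop to $\kappa^{1/4}$ and $m$, up to a factor of $O(\log^{3/2}m)$. The upper bounds do not depend on the number of voters. They follow from the existence of a single possible world in which all scores are close to their expectations.

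## 1 Introduction

A positional scoring rule gives each candidate points according to her rank in each vote, and elects the candidates with the largest total. When votes are partial orders or distributions over rankings, the election has many *possible worlds*, one for each way of resolving the uncertainty.

There are several ways to name a winner in this setting. A *possible winner* wins or ties in at least one possible world [14]. A *Most Probable Winner* (MPW) does so with the largest probability [2]. Ping and Stoyanovich [20] proposed the *Most Expected Winner* (MEW), who has the largest expected score. They showed that an MEW minimizes expected regret, where regret is the gap between her score and the top score.

An MPW is always a possible winner, but an MEW need not be. In an example of [20, Section 10], a single voter has a distribution over three rankings, and the Borda MEW loses by one point in each of them. The same can happen with partial orders.

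**Example 1.** Consider the following election over six candidates under the Borda rule. The first voter does not compare $a,b,c,d$, and her 24 completions are equally likely.

| Voter | Vote |
|---|---|
| 1 | $w\succ\{a,b,c,d\}\succ z$ |
| 2 | $\langle a,b,z,w,c,d\rangle$ |
| 3 | $\langle b,c,z,w,d,a\rangle$ |
| 4 | $\langle c,d,z,w,a,b\rangle$ |
| 5 | $\langle d,a,z,w,b,c\rangle$ |

Candidate $w$ always scores 13 and $z$ always scores 12, while each of $a,b,c,d$ has expected score 12.5. So $w$ is the only MEW. Yet whoever is second in the first vote scores 14, and $w$ loses in all 24 possible worlds.

We call a candidate's smallest regret over all possible worlds her *deficit*. It is a loss that is certain before any uncertainty is resolved. We study how large the deficit of an MEW can be.

**Contributions and Roadmap.** We discuss related work in Section 2 and state the problem in Section 3.

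In Section 4 we give our *first contribution: guarantees for all voting profiles*. The deficit of an MEW is zero under plurality and veto, $O(\kappa^{1/2})$ under $k$-approval, and $O(m^{3/2})$ under Borda. These bounds follow quickly from known rounding theorems.

In Section 5 we give our *second contribution: elections in which the unique MEW has a large deficit*. For large $\kappa$ and $m$, Mallows models of any fixed dispersion $0<\phi<1$, combined with partial orders, match the general bounds. Uniformly completed partial orders give $\Omega(\kappa^{1/4})$ under $k$-approval and $\Omega(m)$ under Borda.

In Section 6 we give our *third and main contribution: a rounding theorem for uniformly completed partial orders*. It shows that the last two bounds are optimal up to a factor of $O(\log^{3/2}m)$. In particular, $1/4$ is the exact exponent for $k$-approval whenever $\kappa\ge m^{\Omega(1)}$.

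We conclude in Section 7.

## 2 Related Work

*Winners under incompleteness.* Possible winners were introduced by Konczak and Lang [14]. Under plurality and veto they can be found with network flows [5], and Theorem 1 uses the same integrality. Lu and Boutilier [16] evaluate a candidate by her largest regret, and Ping and Stoyanovich [20] by her expected regret. We know of no earlier analysis of the smallest regret of an MEW beyond the example in [20]. Fractional votes have been rounded in work on manipulation [27]. Parchas et al. [19] look for a possible world of an uncertain graph that preserves the expected degrees.

*Discrepancy.* Guo, Fang and Lu [11] recently proved the Komlós conjecture, and Karingula and Lovett [13] simplified the proof. This removed a factor $\sqrt{\log m}$ from Banaszczyk's bound [3]. We use this result with the halving method of Lovász, Spencer and Vesztergombi [15], and we use the linear-dependence method of Beck and Fiala [4]. Our lower bounds adapt the classical example of a random sign matrix (see [23]).

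These tools bound the error by the Euclidean length of the vectors being rounded. Applied directly to partial orders, they give $\kappa^{1/2}$ and $m^{3/2}$. To go below this, we couple the voters. Couplings of Gaussian variables were studied as a relaxation of discrepancy by Chewi et al. [7], and Lemma 6 is a matrix relative of Nikolov's vector Komlós theorem [18].

*Random linear extensions.* Representing linear extensions by real vectors goes back to Stanley [24], and positive correlation was applied to linear extensions by Shepp [22]. Aires [1] bounds sums of covariances by combining positive correlation with the known law of the order statistics. Lemma 4 uses the same two ingredients, for tilted measures. We reveal each vote gradually by Eldan's stochastic localization [9], in the form given by El Alaoui and Montanari [8]. The use of such martingales to control sums of random vectors is in the spirit of Eldan, Mikulincer and Zhai [10].

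## 3 Preliminaries

### 3.1 Voting Profiles and Winners

Let $C$ be a set of $m\ge2$ candidates. A *positional scoring rule* is a vector $r(1)\ge\dots\ge r(m)$ with $r(1)>r(m)$. A ranking $\tau$ has the score vector $s(\tau)\in\mathbb R^C$, where $s(\tau)_c=r(\tau^{-1}(c))$. The score vector $s(P)$ of a complete profile $P$ is the sum over its rankings.

The *$k$-approval* rule gives one point to each of the top $k$ ranks, and we write $\kappa=\min(k,m-k)$. Plurality is the case $k=1$ and veto is the case $k=m-1$. The *Borda* rule is $r(j)=m-j$.

A *voting profile* $\mathcal P=(M_1,\dots,M_n)$ consists of independent distributions over rankings. Its set of *possible worlds* $\Omega(\mathcal P)$ consists of the complete profiles of positive probability. We write $h(M_v)$ and $h(\mathcal P)=\sum_v h(M_v)$ for expected score vectors. An MEW is a candidate $w$ that maximizes $h(\mathcal P)_w$.

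We use three classes of profiles from [20].

- In a *partial* profile, each $M_v$ is uniform on the linear extensions of a partial order $\nu_v$.
- A partial profile is *fully partitioned* if each $\nu_v$ is an ordered partition of $C$.
- In a *combined Mallows* profile with dispersion $\phi\in(0,1)$, each voter has a partial order $\nu_v$ and a reference ranking $\sigma_v$. A linear extension $\tau$ of $\nu_v$ has probability proportional to $\phi^{d(\sigma_v,\tau)}$, where $d$ counts the pairs on which two rankings disagree.

All three classes allow complete rankings as votes.

### 3.2 Problem Statement

**Definition 1.** The *deficit* of a candidate $w$ and the *discrepancy* of a profile are
$$\operatorname{def}(w,\mathcal P)=\min_{P\in\Omega(\mathcal P)}\Big(\max_c s(P)_c-s(P)_w\Big),\qquad \operatorname{disc}(\mathcal P)=\min_{P\in\Omega(\mathcal P)}\|s(P)-h(\mathcal P)\|_\infty .$$

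The deficit is zero exactly for possible winners. If $w$ is an MEW, then $h(\mathcal P)_c\le h(\mathcal P)_w$ for all $c$, and so
$$\operatorname{def}(w,\mathcal P)\le 2\operatorname{disc}(\mathcal P).\tag{1}$$
Given a rule and a class of profiles, we seek the supremum of the deficit of an MEW, over any number of voters.

### 3.3 Known Results

For a matrix, $\|\cdot\|$ denotes the operator norm. We write $\Phi$ for the standard normal distribution function.

**(F1) Komlós bound [11].** Any finitely many vectors $u_i$ with $\|u_i\|_2\le D$ have signs such that $\|\sum_i\pm u_i\|_\infty\le 8D$.

**(F2) Kahn–Saks [12].** Every partial order that is not total has a pair $a,b$ with $3/11\le\Pr(a\succ b)\le 8/11$ in a uniform linear extension.

**(F3) FKG inequality [26].** Suppose a density $p$ on $\mathbb R^m$ satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, where $\vee,\wedge$ are the coordinatewise maximum and minimum. Then bounded increasing functions have nonnegative covariance under $p$.

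**(F4) Brascamp–Lieb [6].** Under a Gaussian law with covariance $\gamma I$ conditioned on an open convex set, $\operatorname{Var}g\le\gamma\,\mathbb E\|\nabla g\|_2^2$ for every smooth Lipschitz function $g$.

**(F5) Dvoretzky–Kiefer–Wolfowitz [17].** The empirical distribution function $F$ of $m$ independent standard normals satisfies $\Pr(m\|F-\Phi\|_\infty^2>x)\le2e^{-2x}$.

**(F6) Random signs [25; 21, Lemma 26.9].** Let $\eta_i$ be independent uniform signs. Then $\mathbb E|\sum_i\eta_ix_i|\ge\|x\|_2/\sqrt2$. For every finite set $A$ of vectors, $\mathbb E\max_{x\in A}\sum_i\eta_i|x_i|\le\mathbb E\max_{x\in A}\sum_i\eta_ix_i$.

## 4 General Voting Profiles

We begin with the cases that have no deficit. All proofs are in Appendix A.

**Theorem 1.** *Every MEW is a possible winner under plurality and veto, for every voting profile. The same holds under $k$-approval for fully partitioned profiles.*

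For other rules we use a standard consequence of (F1).

**Lemma 1.** *Let $A_1,\dots,A_n\subset\mathbb R^m$ be finite sets of Euclidean diameter at most $D$, and let $h_v$ lie in the convex hull of $A_v$. There are $x_v\in A_v$ with $\|\sum_v(x_v-h_v)\|_\infty\le8D$.*

**Theorem 2.** *In every voting profile, the deficit of an MEW is at most $16\max_{\tau,\tau'}\|s(\tau)-s(\tau')\|_2$. This is at most $16\sqrt{2\kappa}$ under $k$-approval and at most $16m^{3/2}$ under Borda.*

## 5 Elections with a Large Deficit

### 5.1 Amplifying a Single Vote

Our constructions start from one vote whose completions are all far from its expectation. We take many copies of this vote and rename candidates at random in each copy. The next lemma shows that the errors of the copies cannot cancel, however the votes are completed.

**Lemma 2.** *Let $A\subset\mathbb R^d$ be finite and nonempty, and let $\alpha\ge16V\sqrt d>0$. Suppose that every $x\in A$ satisfies*
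$$\|x\|_1\ge\alpha\qquad\text{and}\qquad |x_d|+\sum_{i<d}|x_i-x_{i+1}|\le V.$$
*Then there are $n\le d$ and signs $\varepsilon_{v,i}$ such that, for all $x_1,\dots,x_n\in A$,*
$$\sum_{i=1}^d\Big|\sum_{v=1}^n\varepsilon_{v,i}\,x_{v,i}\Big|\ \ge\ \frac{\alpha^2}{46V\sqrt d}.$$

We then add complete votes to turn an unavoidable error into a deficit.

**Lemma 3.** *Let the rule be $k$-approval or Borda. Suppose that two candidates $w,z$ have constant scores in $\mathcal P$, and that in every possible world some candidate exceeds her expected score by at least $E>0$. Then complete rankings can be added so that $w$ is the unique MEW and has deficit at least $E-2$. Their number is polynomial in $m$ and $n$.*

### 5.2 Partial Voting Profiles

When two chains of length $K$ are merged uniformly, the number of candidates that one chain places in the top half fluctuates by about $\sqrt K$. Thus about $\sqrt K$ candidates tend to cross the approval boundary together. Amplification gives a deficit equal to the square root of that number, up to a constant.

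**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

1. *Under $k$-approval with $\kappa\ge C_0$, some partial profile has a unique MEW with deficit at least $c_0\kappa^{1/4}$. Its partial orders have width at most two.*
2. *Under Borda with $m\ge8$, some fully partitioned profile has a unique MEW with deficit at least $(m-7)/2$.*

*Both profiles have polynomially many voters in $m$.*

### 5.3 Combined Voting Profiles

A Mallows prior leaves the set of possible worlds unchanged. However, a suitable reference ranking makes the two chains repel each other, and the fluctuation grows from $\sqrt K$ to order $K$.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that, for every $\phi\in(0,1)$, some combined Mallows profile with dispersion $\phi$ has a unique MEW with deficit at least*

1. *$c_0\kappa^{1/2}$ under $k$-approval, provided that $\kappa\ge C_0(1-\phi)^{-2}$;*
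2. *$c_0m^{3/2}$ under Borda, provided that $m\ge C_0(1-\phi)^{-2}$.*

*In each case the partial orders have width at most two, and the number of voters is polynomial in $m$.*

So Theorem 2 is tight for both rules, up to a constant factor.

## 6 Rounding Partial Voting Profiles

This section shows that no partial profile does much worse than those of Theorem 3. For the Borda rule, let $\rho=m$. For any other positional scoring rule, let
$$\rho=\sum_{k=1}^{m-1}\big(r(k)-r(k+1)\big)\min(k,m-k)^{1/4}.$$
Thus $\rho=\kappa^{1/4}$ for $k$-approval. Subtracting a constant from $r$ changes neither deficit nor discrepancy, so we assume $r(m)=0$. Every score in a single vote then lies in $[0,\rho]$.

**Theorem 5.** *For every positional scoring rule and every partial profile $\mathcal P$, with any number of voters,*
$$\operatorname{disc}(\mathcal P)\le\rho\,(30\ln^{3/2}m+63).$$
*Hence the deficit of an MEW is $O(\kappa^{1/4}\log^{3/2}m)$ under $k$-approval, $O(m\log^{3/2}m)$ under Borda, and $O(m^{1/4}\log^{3/2}m)\cdot(r(1)-r(m))$ under every rule.*

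The proof has three steps.

### 6.1 Covariance of a Vote

For a partial order $\nu$, let $\Gamma_\nu=\{f\in\mathbb R^C: f_a>f_b\text{ whenever }a\succ_\nu b\}$. Let $X(f)$ be the score vector of the ranking that sorts $C$ by decreasing $f$. For $t\ge0$ and $y\in\mathbb R^C$, let $\mu_{t,y}$ be the probability measure with density proportional to
$$\mathbf 1_{\Gamma_\nu}(f)\,\exp\!\big(\langle y,f\rangle-(1+t)\|f\|_2^2/2\big).$$

Up to a null set, $\Gamma_\nu$ is a union of congruent cones, one for each linear extension. So under $\mu_{0,0}$ the sorted ranking is a uniform linear extension. Moreover, every *symmetric* function of $f$, meaning one that is invariant under permuting coordinates, has the same law under $\mu_{0,0}$ as under the standard Gaussian.

**Lemma 4.** *There is a symmetric function $W\ge0$, depending only on the rule, with $\mathbb Ee^{W}\le6$ under the standard Gaussian, such that for all $\nu,t,y$,*
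$$\|\operatorname{Cov}_{\mu_{t,y}}(X)\|\le4\rho^2\,\mathbb E_{\mu_{t,y}}W.$$
*In particular, $\|\operatorname{Cov}(s(\tau))\|\le8\rho^2$ for a uniform linear extension $\tau$ of any partial order.*

A vote may therefore be far from its expectation, but it fluctuates by only $O(\rho)$ in any fixed direction.

### 6.2 Reducing the Number of Voters

By Lemma 4, the two answers to a balanced comparison have expected score vectors within Euclidean distance $O(\rho)$. This lets us complete all but $m$ votes at small cost.

**Lemma 5.** *Given a partial profile $\mathcal P$, preference pairs can be added to its votes to obtain a partial profile $\mathcal P'$ with at most $m$ incomplete votes and $\|h(\mathcal P')-h(\mathcal P)\|_\infty\le56\rho$.*

### 6.3 Coupling the Remaining Voters

We need only exhibit one possible world, so we may correlate the voters as we wish. We drive each vote by a Brownian motion, and rotate these motions against each other so that their effects do not add up.

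**Lemma 6.** *If $H_1,\dots,H_n$ are $m\times m$ matrices with $\|H_v\|\le\lambda$, there are orthogonal matrices $U_v$ with $\|\sum_vH_vU_v\|\le\lambda$.*

**Lemma 7.** *Let $\nu$ be a partial order, let $T=m^{10}$, and let $B$ be a standard Brownian motion in $\mathbb R^C$ on $[0,T]$. There are a continuous adapted matrix process $J_t$ and a linear extension $\tau$ of $\nu$, both functions of $B$, such that:*

1. *$\mathbb E\big\|s(\tau)-h(\nu)-\int_0^TJ_t\,dB_t\big\|_2\le\rho/m$;*
2. *$\|J_t\|^2\le m\rho^2/(1+t)$ always;*
3. *$\Pr(\|J_t\|>\lambda(t))\le6m^{-5}$ for each $t$, where $\lambda(t)^2=20\rho^2\ln m/(1+t)$.*

After the rotations, all the votes together move no faster than $\lambda(t)$, apart from a small error. Since $\int_0^T\lambda(t)^2\,dt=O(\rho^2\log^2m)$, a maximal inequality over the candidates gives Theorem 5.

### 6.4 Summary

Table 1 collects the results.

**Table 1.** The largest deficit of an MEW. Lower bounds are for sufficiently large $\kappa$ or $m$.

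| Profiles | Plurality, veto | $k$-approval | Borda |
|---|---|---|---|
| Fully partitioned | 0 | 0 | $\Omega(m)$, $O(m\log^{3/2}m)$ |
| Partial | 0 | $\Omega(\kappa^{1/4})$, $O(\kappa^{1/4}\log^{3/2}m)$ | $\Omega(m)$, $O(m\log^{3/2}m)$ |
| Combined Mallows, fixed $0<\phi<1$ | 0 | $\Theta(\kappa^{1/2})$ | $\Theta(m^{3/2})$ |
| Arbitrary | 0 | $\Theta(\kappa^{1/2})$ | $\Theta(m^{3/2})$ |

These bounds limit how far two results of [20] can be strengthened. First, their Theorem 2 identifies the MEW with the winner of a meta-election over all possible worlds. Our upper bounds show that one world reproduces every score of that election up to the stated order of error, or up to one point where the table shows zero. By (1), the lower bounds apply to this error as well.

Second, their pruning strategy discards a candidate whose score upper bound is below a rival's lower bound. One might hope to discard every candidate who is not a possible winner. That is sound where the table shows zero. In general, discarding all candidates whose deficit exceeds a threshold is sound exactly when the threshold is at least the quantity estimated in Table 1.

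## 7 Concluding Remarks

We bounded the margin by which a Most Expected Winner can lose in every possible world. Under $k$-approval and Borda, the answer depends on the prior over completions. The uniform prior gives polynomially smaller margins than a Mallows prior of fixed dispersion, under Borda and whenever $\kappa\ge m^{\Omega(1)}$.

Several questions remain. We do not know whether the logarithmic factor in Theorem 5 is needed. In particular, when $\kappa$ is polylogarithmic in $m$, our bounds do not determine the exponent of $\kappa$. Our upper bounds are existence results, and we have not studied the cost of finding the world they describe. It would also be interesting to determine the largest deficit over partial profiles for each individual scoring rule.

## A Additional Proofs

### Theorem 1 (no deficit)

*Proof.* Let $p_{v,c}$ be the probability that voter $v$ approves $c$, and let $h_c=\sum_vp_{v,c}$. Consider any $k$-set $S$ with
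$$\{c:p_{v,c}=1\}\subseteq S\subseteq\{c:p_{v,c}>0\}.$$
In each case of the theorem, voter $v$ approves exactly $S$ with positive probability. For $k=1$ and $k=m-1$ this is immediate. For a fully partitioned vote, only the part that straddles the approval boundary has fractional probabilities, and it can be ordered freely.

Consider the matrices $x$ satisfying
$$\lfloor p_{v,c}\rfloor\le x_{v,c}\le\lceil p_{v,c}\rceil,\qquad\sum_cx_{v,c}=k,\qquad\sum_vx_{v,c}\le\lceil h_c\rceil .$$
These are bipartite flow constraints with integer bounds, so they define an integral polytope. It contains $p$. For an MEW $w$, some integral point therefore has $\sum_vx_{v,w}\ge h_w$. This point describes a possible world in which $w$ scores $\lceil h_w\rceil$ and every $c$ scores at most $\lceil h_c\rceil\le\lceil h_w\rceil$. ∎

### Lemma 1 (choosing one point from each set)

*Proof.* There are finitely many choices of $(x_v)$. By taking limits, we may assume that each $h_v$ is the average of a list of $2^j$ points of $A_v$, with the same $j$ for all $v$.

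Split every list into pairs $(x,x')$ and apply (F1) to all the differences $x-x'$. Keep $x$ if its pair receives a plus sign, and keep $x'$ otherwise. Each list is halved. The sum of the list averages changes by $2^{-j}\sum\pm(x-x')$, which has $\ell_\infty$ norm at most $2^{-j}\cdot 8D$. Repeat until each list has one point. The total change is at most $8D$. ∎

### Theorem 2 (general upper bound)

*Proof.* Apply Lemma 1 to the score vectors of the rankings that each voter may cast, and use (1). Two $k$-approval score vectors differ in at most $2\kappa$ coordinates. Two Borda score vectors differ by less than $m$ in each of their $m$ coordinates. ∎

### Lemma 2 (amplification)

*Proof.* Let $\beta=2V\sqrt d$, and let $\eta_1,\dots,\eta_d$ be independent uniform signs. Summation by parts gives $|\langle\eta,x\rangle|\le V\max_j|\eta_1+\dots+\eta_j|$ for $x\in A$. By Doob's $L^2$ inequality,
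$$\mathbb E\max_{x\in A}\langle\eta,x\rangle\le\beta .\tag{2}$$

Choose the signs $\varepsilon_{v,i}$ uniformly, independently of each other and of $\eta$. For $\mathbf x=(x_1,\dots,x_n)\in A^n$, put $S_i(\mathbf x)=\sum_v\varepsilon_{v,i}x_{v,i}$. By (F6) and Cauchy–Schwarz, for each fixed $\mathbf x$,
$$\sum_i\mathbb E|S_i(\mathbf x)|\ge\frac1{\sqrt{2n}}\sum_{i,v}|x_{v,i}|\ge\alpha\sqrt{n/2}.$$

The processes $S_1,\dots,S_d$ are independent. Compare them with an independent copy, and exchange the two copies of $S_i$ according to $\eta_i$. This gives the first inequality in
$$\mathbb E\max_{\mathbf x}\sum_i\big(\mathbb E|S_i(\mathbf x)|-|S_i(\mathbf x)|\big)\le2\,\mathbb E\max_{\mathbf x}\sum_i\eta_i|S_i(\mathbf x)|\le2\,\mathbb E\max_{\mathbf x}\sum_i\eta_iS_i(\mathbf x)\le2n\beta .$$
The second inequality is (F6). For the third, the maximum splits into a sum over $v$, and (2) applies to each sign vector $(\eta_i\varepsilon_{v,i})_i$.

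Hence some choice of signs gives $\sum_i|S_i(\mathbf x)|\ge\alpha\sqrt{n/2}-2n\beta$ for all $\mathbf x$. Take $n=\lfloor\alpha^2/(32\beta^2)\rfloor$. Since $\alpha\ge8\beta$, we have $\sqrt n\ge\alpha/(8\beta)$, and
$$\sqrt n\Big(\frac{\alpha}{\sqrt2}-2\beta\sqrt n\Big)\ge\frac{\alpha}{8\beta}\cdot\frac{\alpha}{2\sqrt2}\ge\frac{\alpha^2}{46V\sqrt d}.$$
Finally, every coordinate of $x\in A$ has absolute value at most $V$. So $\alpha\le dV$ and $n\le d$. ∎

### Lemma 3 (leveling the expected scores)

*Proof.* Both rules have a rank $j$ with $r(j)-r(j+1)=1$. For $c\ne z$, take a ranking with $z$ at rank $j$ and $c$ at rank $j+1$. Its $m$ cyclic shifts give all candidates the same total. Exchanging $z$ and $c$ in the unshifted ranking moves one point from $z$ to $c$. So, up to a common constant that we ignore, a block of $m$ votes transfers one point from $z$ to $c$.

Let $h=h(\mathcal P)$ and $L=\lceil\max_ch_c\rceil$. Transfer $L-\lceil h_c\rceil$ points to each $c\notin\{w,z\}$. Transfer $L+1-h_w$ points to $w$, which is an integer because her score is constant.

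Now $w$ always scores $L+1$, and $z$ scores at most $L$. All other expected scores lie in $(L-1,L]$. In each possible world, the candidate who exceeds her expectation by at least $E$ is neither $w$ nor $z$. She therefore scores more than $L-1+E$. ∎

### Theorem 3 (lower bounds for partial profiles)

*Proof.* (1) Let $K$ be the even number in $\{\kappa-2,\kappa-1\}$. The *base vote* has two mutually incomparable chains
$$a_1\succ\dots\succ a_K,\qquad b_1\succ\dots\succ b_K .$$
The other candidates are *fillers* with fixed ranks. We place $k-K\ge1$ of them above both chains and $m-k-K\ge1$ below both.

Exactly $K$ chain candidates are approved. They are $b_1,\dots,b_Q$ and $a_1,\dots,a_{K-Q}$, for a random $Q$. Hence exactly one member of each pair $\{b_i,a_{K+1-i}\}$ is approved. Let $p_i=\Pr(Q\ge i)$. Call a candidate's score minus her expected score her *error*. The error of $b_i$ is $\mathbf 1(Q\ge i)-p_i$, and the error of her partner is its negative.

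*Claim.* For any distribution on the completions of the base vote, suppose that $p_i\in[1/8,7/8]$ on an interval $I$ of $d\ge384^2$ indices. Then at most $d$ renamed copies of the base vote, together with polynomially many complete votes, give a unique MEW with deficit at least $\sqrt d/8832-2$.

To prove the claim, let $A$ consist of the vectors $(\mathbf 1(q\ge i)-p_i)_{i\in I}$ for $0\le q\le K$. Each coordinate has absolute value at least $1/8$. Each vector is a difference of two monotone sequences with values in $[0,1]$. So Lemma 2 applies with $\alpha=d/8$ and $V=3$.

In copy $v$, exchange the names of the members of pair $i\in I$ whenever $\varepsilon_{v,i}=-1$. In any possible world, the two members of pair $i$ then have total errors $\pm\sum_v\varepsilon_{v,i}x_{v,i}$, for some $x_1,\dots,x_n\in A$. By Lemma 2, some candidate has error at least
$$\frac1d\cdot\frac{(d/8)^2}{138\sqrt d}=\frac{\sqrt d}{8832}.$$
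Lemma 3, with two fillers as $w$ and $z$, proves the claim.

For uniform completions,
$$\Pr(Q=q)=\binom Kq^2\Big/\binom{2K}K\le\frac2{\sqrt K},$$
because $\binom Kq\le2^K/\sqrt K$ and $\binom{2K}K\ge4^K/(2\sqrt K)$. So $p_i$ falls from $p_0=1$ to $p_{K+1}=0$ in steps of at most $2/\sqrt K$. At least $\sqrt K/4-1$ consecutive indices therefore have $p_i\in[1/4,3/4]$. The claim gives a deficit of $\Omega(K^{1/4})$.

(2) Take one voter who ranks $w$ first and $z$ second, and leaves the other candidates tied. Each tied candidate has expected score $(m-3)/2$, and in every completion one of them scores $m-3$. Apply Lemma 3 with $E=(m-3)/2$. ∎

### Theorem 4 (lower bounds for combined profiles)

*Proof.* Consider a base vote with two chains of even length $K\ge48(1-\phi)^{-2}$ and with fillers at fixed ranks above or below both chains. Its reference ranking keeps the fillers at their ranks and orders the chain candidates as
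$$a_{K/2+1},\dots,a_K,\ \ b_1,\dots,b_K,\ \ a_1,\dots,a_{K/2}.$$

A completion is described by integers $0\le g_1\le\dots\le g_K\le K$, where $g_i$ is the number of $a$'s above $b_i$. The number of $a$'s whose comparison with $b_i$ disagrees with the reference ranking is
$$\min(g_i,K/2)+K-\max(g_i,K/2)=K/2+\min(g_i,K-g_i).$$
All other pairs contribute a constant. So the probability of a completion is proportional to $\prod_i\phi^{\min(g_i,K-g_i)}$.

Let $n_g$ be the number of indices $i$ with $g_i=g$, and let $N=n_1+\dots+n_{K-1}$. Given $n_1,\dots,n_{K-1}$, each of $n_0$ and $n_K$ is uniform on $\{0,\dots,K-N\}$.

The law of $(n_1,\dots,n_{K-1})$ is that of independent geometric variables on $\{0,1,\dots\}$ with ratios $\phi^{\min(g,K-g)}$, reweighted by $\max(K-N+1,0)$. This weight is nonincreasing in $N$, so it cannot increase the mean of $N$. Thus
$$\mathbb EN\le2\sum_{j\ge1}\frac{\phi^j}{1-\phi^j}\le\frac2{(1-\phi)^2}\le\frac K{24},$$
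and $N\le K/12$ with probability at least $1/2$.

Let $I=\{i:K/3+1\le i\le2K/3\}$. We have $g_i=0$ exactly when $n_0\ge i$, and $g_i=K$ exactly when $n_K\ge K+1-i$. Given any value $N\le K/12$, each of these events has probability at least $(K/4+1)/(K+1)\ge1/4$ for $i\in I$. Therefore
$$\Pr(g_i=0)\ge1/8\quad\text{and}\quad\Pr(g_i=K)\ge1/8\qquad(i\in I).\tag{3}$$

(1) Choose $K$ and the fillers as in Theorem 3. Candidate $b_i$ is approved if $g_i=0$, and is not approved if $g_i=K$. By (3), the claim in the proof of Theorem 3 applies with $d=|I|=\Omega(K)$. Here renaming acts on both the partial order and the reference ranking. The deficit is $\Omega(\sqrt\kappa)$.

(2) Let $K$ be the largest even integer with $4K+2\le m$, and put all fillers below the chains. Let $h$ be the expected score vector of the base vote.

The score of $b_i$ is a constant minus $g_i$. By (3), its variance is at least $K^2/64$ for $i\in I$. All Borda score vectors have the same Euclidean norm, so every completion $\tau$ satisfies
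$$\frac{|I|K^2}{64}\le\sum_c\operatorname{Var}(s_c)=\|s(\tau)\|_2^2-\|h\|_2^2=\langle s(\tau)-h,\ s(\tau)+h\rangle\le2m\|s(\tau)-h\|_1 .$$

Fillers have error zero. Let $A$ consist of the vectors $s(\tau)-h$ restricted to $a_1,\dots,a_K,b_1,\dots,b_K$, in that order. Both $s(\tau)$ and $h$ are monotone along each chain and take values in $[0,m]$. So, for large $m$, Lemma 2 applies with $d=2K$, $V=7m$ and $\alpha=\Omega(m^2)$.

Pair each chain candidate with her own filler, leaving at least two fillers $w,z$ unpaired. In copy $v$, exchange the names in pair $i$ whenever $\varepsilon_{v,i}=-1$. The total errors of the two members of pair $i$ then differ by $\sum_v\varepsilon_{v,i}x_{v,i}$.

By Lemma 2, the error vector of every possible world has $\ell_1$ norm $\Omega(m^{5/2})$. Its $m$ coordinates sum to zero, so one of them is positive and of order at least $m^{3/2}$. Lemma 3 completes the proof. ∎

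### Lemma 4 (covariance of a vote)

*Proof.* Fix $\mu=\mu_{t,y}$. For a random vector $Z$, put
$$|Z|_\mu=\|\operatorname{Cov}_\mu Z\|^{1/2}=\max_{\|u\|_2=1}\big(\operatorname{Var}_\mu\langle u,Z\rangle\big)^{1/2}.$$
This is a seminorm, and $|Z|_\mu^2\le\mathbb E_\mu\|Z\|_2^2$.

*The $k$-approval rule.* Choose $\theta$ with $1-\Phi(\theta)=k/m$. Let $Z_c=\mathbf 1(f_c>\theta)$ and $N=\sum_cZ_c$.

The cone $\Gamma_\nu$ is closed under $\vee$ and $\wedge$, and the remaining factor of the density is a product over coordinates. By (F3), all entries of $\operatorname{Cov}_\mu Z$ are nonnegative. Its norm is therefore at most its largest row sum:
$$|Z|_\mu^2\le\max_c\operatorname{Cov}_\mu(Z_c,N)=\max_c\mathbb E_\mu\big[(Z_c-\mathbb E_\mu Z_c)(N-k)\big]\le\mathbb E_\mu|N-k| .$$

The vectors $X$ and $Z$ are the indicators of the top $k$ and the top $N$ candidates. So $\|X-Z\|_2^2=|N-k|$. With $W_k=|N-k|/\sqrt\kappa$, the triangle inequality gives
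$$|X|_\mu\le2\kappa^{1/4}(\mathbb E_\mu W_k)^{1/2}.\tag{4}$$

The function $W_k$ is symmetric. Under the standard Gaussian, $N$ is binomial with mean $k$ and variance at most $\kappa$. Using $e^x\le1+x+x^2$ for $|x|\le1$ on each summand, we get $\mathbb Ee^{\pm(N-k)/\sqrt\kappa}\le e$. Hence $\mathbb Ee^{W_k}\le2e<6$.

*General rules.* The rule $r$ is the sum of the $k$-approval rules with weights $r(k)-r(k+1)\ge0$. Let $W$ be the convex combination of the $W_k$ with coefficients $(r(k)-r(k+1))\min(k,m-k)^{1/4}/\rho$. By (4) and concavity of the square root, $|X|_\mu\le2\rho(\mathbb E_\mu W)^{1/2}$. By convexity of the exponential, $\mathbb Ee^W\le6$.

*The Borda rule.* Here $X_c$ is the number of coordinates of $f$ below $f_c$. Let $Z_c=m\Phi(f_c)$. By (F4), $|Z|_\mu^2\le m^2/(2\pi)$.

Let $F$ be the empirical distribution function of the coordinates of $f$, and let $D=\|F-\Phi\|_\infty$. Then $|X_c-Z_c|\le mD$ for each $c$. With the symmetric function $W=\frac12+mD^2$,
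$$|X|_\mu^2\le2|Z|_\mu^2+2|X-Z|_\mu^2\le m^2/\pi+2m^2\,\mathbb E_\mu[mD^2]\le4m^2\,\mathbb E_\mu W .$$
By (F5), under the standard Gaussian,
$$\mathbb Ee^W\le e^{1/2}\Big(1+\int_0^\infty2e^{-x}\,dx\Big)<6 .$$

Finally, symmetry and Jensen's inequality give $\mathbb E_{\mu_{0,0}}W\le\ln6<2$ in all cases. This proves the last statement of the lemma. ∎

### Lemma 5 (at most $m$ incomplete votes)

*Proof.* We maintain a partial order $\nu_v$ and a vector $x_v$ for each voter, with $\sum_vx_v=h(\mathcal P)$. If $\nu_v$ is total, then $x_v=h(\nu_v)$.

Otherwise we fix a pair $a,b$ as in (F2). Let $\nu_v^0$ and $\nu_v^1$ be the orders obtained by adding $b\succ a$ and $a\succ b$, respectively. We keep a weight $\theta_v$ with
$$x_v=(1-\theta_v)h(\nu_v^0)+\theta_vh(\nu_v^1).$$
We *initialize* this weight to $\Pr(a\succ b)$, which makes $x_v=h(\nu_v)$.

Suppose that more than $m$ orders are not total. Their vectors $u_v=h(\nu_v^1)-h(\nu_v^0)$ are linearly dependent. Move the weights along a dependence until some weight reaches 0 or 1. This preserves $\sum_vx_v$. For each voter whose weight is now 0 or 1, replace $\nu_v$ by $\nu_v^{\theta_v}$, and initialize again if the new order is not total. This preserves $x_v$.

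Every round adds a preference pair, so the process stops with at most $m$ orders that are not total. For each of them, let $p\in[3/11,8/11]$ be the probability of its chosen comparison. The law of total variance in direction $u_v$ and Lemma 4 give
$$p(1-p)\|u_v\|_2^2\le8\rho^2,$$
so $\|u_v\|_2\le7\rho$. Apply Lemma 1 to the sets $\{h(\nu_v^0),h(\nu_v^1)\}$ and the points $x_v$. It selects one of the two orders for each remaining voter, with total error at most $56\rho$. ∎

### Lemma 6 (rotations)

*Proof.* We use induction on $n$. Suppose the sum $S$ of the earlier terms has $\|S\|\le\lambda$. Take polar decompositions $S=PO$ and $H_n=P'O'$, where $O,O'$ are orthogonal and $P,P'$ are symmetric with eigenvalues in $[0,\lambda]$. With $U_n=-(O')^{\mathsf T}O$ we get
$$S+H_nU_n=(P-P')O.$$
The eigenvalues of $P-P'$ lie in $[-\lambda,\lambda]$, which proves the bound. Polar decompositions can be chosen measurably, so the $U_v$ can be taken to be Borel functions of the $H_v$. ∎

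### Lemma 7 (revealing a vote)

*Proof.* Draw $f$ from $\mu_{0,0}$, and let $Y_t=tf+B'_t$, where $B'$ is an independent Brownian motion. Let $a(t,y)$ be the mean of $\mu_{t,y}$. We use two standard facts about this process [8]:

- The law of $f$ given $(Y_u)_{u\le t}$ is $\mu_t:=\mu_{t,Y_t}$.
- The process $B_t=Y_t-\int_0^ta(u,Y_u)\,du$ is a standard Brownian motion in the filtration of $Y$.

The Jacobian of $a$ in $y$ is $\operatorname{Cov}_{\mu_{t,y}}(f)$, which has norm at most $1/(1+t)$ by (F4). So $Y$ is the unique solution of $dY_t=a(t,Y_t)\,dt+dB_t$ with $Y_0=0$, and it is an adapted function of $B$.

Let $M_t=\mathbb E_{\mu_t}X$. This is a bounded martingale with $M_0=h(\nu)$. The function $(t,y)\mapsto\mathbb E_{\mu_{t,y}}X$ is smooth, and its Jacobian in $y$ is the cross-covariance of $X$ and $f$. By Itô's formula,
$$M_T=h(\nu)+\int_0^TJ_t\,dB_t,\qquad J_t=\operatorname{Cov}_{\mu_t}(X,f).$$
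Cauchy–Schwarz and (F4) give
$$\|J_t\|^2\le\|\operatorname{Cov}_{\mu_t}X\|/(1+t).\tag{5}$$
Since $\|X\|_2^2\le m\rho^2$, this proves item 2.

By Jensen's inequality and the symmetry of $W$,
$$\mathbb E\exp(\mathbb E_{\mu_t}W)\le\mathbb Ee^{W(f)}\le6.$$
Hence $\Pr(\mathbb E_{\mu_t}W>5\ln m)\le6m^{-5}$. Together with (5) and Lemma 4, this proves item 3.

For item 1, let $\tau$ be a linear extension of $\nu$ whose score vector is nearest to $M_T$, with ties broken in a fixed order. Then
$$\mathbb E\|s(\tau)-M_T\|_2^2\le\mathbb E\|X(f)-M_T\|_2^2\le\mathbb E\|X(f)-X(Y_T)\|_2^2\le m\rho^2q,$$
where $q$ is the probability that $f$ and $Y_T$ sort $C$ differently. The middle inequality holds because conditional expectation minimizes mean squared error.

The conditional probability of a different sorting, given $f$, is a symmetric function of $f$. So we may compute $q$ with $f$ standard Gaussian. A fixed pair is then reversed with probability $\arctan(T^{-1/2})/\pi$. Hence $q\le m^2T^{-1/2}=m^{-3}$, and $\mathbb E\|s(\tau)-M_T\|_2\le\rho/m$. ∎

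### Theorem 5 (rounding partial profiles)

*Proof.* Complete votes do not affect discrepancy. By Lemma 5, it suffices to prove
$$\operatorname{disc}(\mathcal P)\le\rho\,(30\ln^{3/2}m+7)$$
for a partial profile with $n\le m$ voters.

*Discretization.* Apply Lemma 7 to each voter $v$, with a Brownian motion $B^v$. This gives a process $J^v$ and a linear extension $\tau_v$. Divide $[0,T]$ into intervals $[t_i,t_{i+1}]$ of equal length $\delta$. Since $\ln(1+T)<11\ln m$, for small $\delta$ we have
$$\sum_i\frac{\delta}{1+t_i}\le11\ln m .\tag{6}$$

Let $H_{v,i}=J^v_{t_i}$ if $\|J^v_{t_i}\|\le\lambda(t_i)$, and let $H_{v,i}=0$ otherwise. Write $\Delta_iB^v=B^v_{t_{i+1}}-B^v_{t_i}$, and define
$$e_v=s(\tau_v)-h(\nu_v)-\sum_iH_{v,i}\,\Delta_iB^v .$$
This error is a sum of three terms.

- The error in item 1 of Lemma 7 has expected norm at most $\rho/m$.
- Replacing the integral by $\sum_iJ^v_{t_i}\Delta_iB^v$ costs at most $\rho/m$ in $L^2$ when $\delta$ is small, because $J^v$ is bounded and continuous.
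- The cost of replacing $J^v_{t_i}$ by $H_{v,i}$ is given by Itô's isometry. The squared Frobenius norm of a matrix is at most $m$ times its squared operator norm. By items 2 and 3 of Lemma 7 and by (6), the squared $L^2$ cost is at most
$$\sum_i\delta\cdot\frac{m^2\rho^2}{1+t_i}\cdot6m^{-5}\le\frac{66\rho^2\ln m}{m^3}\le\frac{25\rho^2}{m^2}.$$

Thus $\mathbb E\|e_v\|_2\le7\rho/m$. This bound uses only the law of $B^v$, so it holds under any coupling of the voters.

*Coupling.* Let $B$ be one Brownian motion. We construct all the $B^v$ from it, one interval at a time. At time $t_i$ the matrices $H_{v,i}$ are known. By Lemma 6, choose orthogonal matrices $U_{v,i}$ such that $G_i=\sum_vH_{v,i}U_{v,i}$ has norm at most $\lambda(t_i)$. Set
$$B^v_t-B^v_{t_i}=U_{v,i}(B_t-B_{t_i})\qquad(t_i\le t\le t_{i+1}).$$
The rotations depend only on the past, so each $B^v$ is a standard Brownian motion. Moreover,
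$$\sum_v\big(s(\tau_v)-h(\nu_v)\big)=S+\sum_ve_v,\qquad S=\sum_iG_i\,\Delta_iB .$$

Given the past, each coordinate of $G_i\Delta_iB$ is a centered Gaussian with variance at most $\lambda(t_i)^2\delta$. By (6), these bounds sum to at most $\Lambda=220\rho^2\ln^2m$. Hence $\mathbb Ee^{xS_c}\le e^{x^2\Lambda/2}$ for all real $x$ and all candidates $c$. Summing over the $2m$ variables $\pm S_c$, applying Jensen's inequality and optimizing $x$ gives
$$\mathbb E\|S\|_\infty\le\sqrt{2\Lambda\ln(2m)}\le30\rho\ln^{3/2}m .$$

Also, $\sum_v\mathbb E\|e_v\|_\infty\le7\rho$. Every outcome $(\tau_1,\dots,\tau_n)$ is a possible world, and some outcome has error at most its expectation. This proves the discrepancy bound. The deficit bounds follow from (1) and the definition of $\rho$. ∎
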